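# Step Sizes in Place of Example-Selection: Markov Chain Gradient Descent and the Intersection Time

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD reaches an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3})$ steps when it may choose the order of its examples. When a Markov chain supplies the examples, the standard guarantee is only $\mathcal O(\epsilon^{-4})$. We ask how much of this gap can be closed by choosing the step sizes alone. For every known finite reversible chain, we give step sizes that depend only on which examples have appeared so far and that attain complexity $\mathcal O(t_\star\epsilon^{-3})$. Here $t_\star$ is an $L^2$ norm of the Green's function of the chain. On lazy transitive chains it is, up to constants, the time needed for the paths of two independent copies of the chain to intersect. For with-replacement sampling of $n$ examples, $t_\star=\sqrt{n-1}$, which gives the rate of random reshuffling with no shuffling. We prove a matching lower bound on the time-averaged squared gradient for a class of chains that includes all symmetric walks on abelian groups. The lower bound holds even for step-size rules that know the objective.

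## 1 Introduction

Consider minimizing $f(w)=\sum_{x\in\mathcal X}\pi(x)f(w;x)$ over $w\in\mathbb R^d$ with the SGD update

$$w_{t+1}=w_t-\alpha_t\nabla f(w_t;x_t).\tag{1}$$

Lu, Meng & De Sa (2022) analyze (1) through the *average gradient error* of $m$ consecutive examples. If its square decays like $m^{-\gamma}$, then $\mathcal O(\epsilon^{-2-2/\gamma})$ steps suffice to make the gradient norm at most $\epsilon$. This puts different samplers on one scale. Random reshuffling has $\gamma=2$, whereas with-replacement sampling and Markov chain gradient descent (MCGD) have $\gamma=1$.

All of their accelerated methods control the examples $x_t$. That control is unavailable when, for instance, a model is carried through a network by a random walk. However, (1) has a second input, the scalar $\alpha_t$. If the examples are not ours to select, what is the best rate that step sizes can achieve, and which property of the chain determines it?

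There is a crude way to improve the exponent. For uniform $\pi$, set $\alpha_t=0$ on repeated examples until all $n$ have appeared, and then start over. For independent samples, this simulates random reshuffling with a $\log n$ overhead. For a general chain it produces one permutation per cover time $t_{\rm cov}\ge n-1$, and the guarantee for arbitrary permutations gives $\mathcal O(t_{\rm cov}\epsilon^{-3})$. The correct coefficient can be polynomially smaller. Informally, *on a sufficiently symmetric chain, the best rate of SGD is set by the time it takes two independent walks to cross paths.* From this viewpoint, the $\sqrt n$ familiar from random reshuffling is the birthday time.

We make the following contributions.

- We construct online weights that give any finite reversible chain a weighted average gradient error with $\gamma=2$ in mean square. They yield complexity $\mathcal O(t_\star\epsilon^{-3})$ on non-convex problems and error $\tilde{\mathcal O}(t_\star^2/T^2)$ under the PL condition (Section 3).
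- We evaluate $t_\star$ for with-replacement sampling, data echoing and random walks on graphs (Section 4).
- For chains in which any two states can be exchanged by a symmetry, we find the exact optimal constant for online reweighting. We also show that our non-convex rate is optimal up to a universal factor (Section 5).

## 2 Related Work

**Example ordering.** Random reshuffling has non-convex complexity $\mathcal O(n\epsilon^{-2}+\sqrt n\,\epsilon^{-3})$ (Mishchenko et al., 2020), and gradient-dependent orders can improve the dependence on $n$ (Lu, Guo & De Sa, 2022). Cha et al. (2023) prove lower bounds for permutation-based SGD with constant step sizes. Our upper bounds adapt the phase-by-phase descent argument of Lu, Meng & De Sa (2022).

**Markovian sampling.** Following Sun et al. (2018), the non-convex guarantee for Markovian SGD was sharpened to $\tilde{\mathcal O}(t_{\rm mix}\epsilon^{-4})$ (Dorfman & Levy, 2022; Even, 2023). Even also obtains $\tilde{\mathcal O}(t_{\rm hit}\epsilon^{-2})$, where $t_{\rm hit}$ is the maximal hitting time, with a method that stores a gradient for every example. Like other variance-reduced methods, it is not of the form (1). Hu et al. (2024) reduce the asymptotic variance by making the walk self-repellent, which changes the sampler. Wang & Ji (2024) weight federated clients by their participation histories in order to remove bias.

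**Online balancing and reweighting.** Reweighting a sample offline can beat the Monte Carlo rate, for both independent and Markovian samples (Bach, 2017; Azaïs et al., 2018). For independent samples, online thinning can do so too (Dwivedi et al., 2019). The closest antecedent of our rule is the self-balancing walk of Alweiss et al. (2021): for independent samples, our weight has the form of one plus their expected sign. Our moment invariant is in the spirit of the Gaussian fixed point walk of Liu et al. (2022). Treating Markov noise through the Poisson equation is classical (Benveniste et al., 1990). The spectral formula for the intersection time is due to Peres et al. (2017). To our knowledge, the weighting rule for Markov chains, the lower bounds, and the role of the intersection time in optimization are new.

## 3 Weighted Gradient Averages and SGD Convergence

The examples follow an irreducible Markov chain $P$ on $\mathcal X$, reversible with respect to $\pi$, with an arbitrary initial state. We take $n=|\mathcal X|\ge5$ to simplify constants. The algorithm knows $P$ and observes the identity of $x_t$ before choosing $\alpha_t$.

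**Assumption 1.** *Every $\nabla f(\cdot\,;x)$ is $L$-Lipschitz, and $f(w_0)-f^*\le\Delta$, where $f^*=\inf f$.*

**Assumption 2.** *For all $w$, $\ \sum_x\pi(x)\|\nabla f(w;x)-\nabla f(w)\|^2\le A^2+B^2\|\nabla f(w)\|^2$.*

**The Green's function.** Let $H$ be the space of functions $g:\mathcal X\to\mathbb R$ with $\pi$-mean zero, with inner product $\langle g,h\rangle=\sum_x\pi(x)g(x)h(x)$. We write $gh^\top$ for the operator $u\mapsto\langle h,u\rangle g$. The function $\varphi_x=\mathbb 1_x/\pi(x)-1\in H$ satisfies $\langle\varphi_x,g\rangle=g(x)$ for $g\in H$.

On $H$, the operator $P$ is self-adjoint with eigenvalues $\lambda_2,\dots,\lambda_n\in[-1,1)$. Define

$$Z=(I-P)^{-1},\qquad z_x=Z\varphi_x,\qquad G(x,y)=z_x(y),\qquad Q=\max_x\|z_x\|^2,\qquad t_\star=\sqrt Q .$$

The Green's function $G$ is a symmetric positive semidefinite kernel with positive diagonal. Reversibility gives $\sum_yP(x,y)\varphi_y=P\varphi_x$, and therefore

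$$\sum_yP(x,y)z_y=Pz_x=z_x-\varphi_x.\tag{2}$$

Since $\sum_x\pi(x)\varphi_x\varphi_x^\top=I$, we also have

$$Q\ \ge\ \sum_x\pi(x)\|z_x\|^2=\operatorname{tr}Z^2=\sum_{j\ge2}(1-\lambda_j)^{-2},\tag{3}$$

with equality for transitive chains. In particular, $\|Z\|\le t_\star$ and $Q\ge(n-1)/4\ge1$.

**The weights.** Fix a level $V\ge Q$. Along a path $x_0,x_1,\dots$, set $S_0=Pz_{x_0}$ and

$$\rho_k=\frac{V-\langle z_{x_k},S_k\rangle}{c_{x_k}},\qquad S_{k+1}=S_k+\rho_k\varphi_{x_k},\qquad c_x=V-\|z_x\|^2+G(x,x).\tag{4}$$

The function $S_k$ records which examples have received more than their share of weight. The potential $F_k=ZS_k$ spreads this excess along the chain, and $\langle z_x,S_k\rangle=F_k(x)$. An example is therefore down-weighted when it, or the region around it, has been overused. After precomputation, maintaining $F_k$ takes $\mathcal O(n)$ operations per step and involves no gradients.

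**Lemma 1.** *If $x_0\sim\pi$, then for all $k\ge0$ and $g\in H$,*

$$\mathbb E\rho_k=1\qquad\text{and}\qquad\mathbb E\langle S_k,g\rangle^2\le V\|g\|^2.$$

The bound does not grow with $k$. Note that $\sum_{k<m}\rho_kg(x_k)=\langle S_m-S_0,g\rangle$ and $\|S_0\|\le t_\star$. Take $V=2Q$ and apply the lemma to each coordinate of the gradient error. As $(\sqrt2+1)^2\le6$, for every fixed $w$ and every $m$,

$$\mathbb E\Big\|\frac1m\sum_{k<m}\rho_k\big(\nabla f(w;x_k)-\nabla f(w)\big)\Big\|^2\le\frac{6t_\star^2}{m^2}\big(A^2+B^2\|\nabla f(w)\|^2\big).\tag{5}$$

This is a weighted, mean-square form of the $\gamma=2$ condition. To use it in SGD, we also need the weights to be moderate on every path.

**Lemma 2.** *If $V=2Q$, then every path satisfies $\sum_{k<m}(\rho_k-1)^2\le m+t_\star/2$.*

Algorithm 1 restarts the weights in phases. A short pause before each restart makes the next example nearly independent of the current iterate.

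---

**Algorithm 1** SGD with Green's function step sizes

**Input:** number of updates per phase $m$, number of phases $K$. Set $V=2Q$, $b=\lceil3t_\star\rceil$ and $\alpha=1/(200Lm)$.

Repeat $K$ times:

1. Draw $N\sim\mathrm{Binomial}(b,1/2)$, and use step size $0$ on the next $N$ examples.
2. Restart (4) on the next $m$ examples, and run (1) on them with step sizes $\alpha\rho_0,\dots,\alpha\rho_{m-1}$.
3. Use step size $0$ on the next $b-N$ examples.

---

We count skipped examples as steps, so $T=K(m+b)$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, let $m\ge t_\star\max\{3,13B\}$, and put $\eta=1/(200L)$ and $a=t_\star A/m$. For a phase starting at time $\tau$, conditionally on the past,*

$$\mathbb Ef(w_{\tau+m+b})\le f(w_\tau)-\tfrac\eta4\|\nabla f(w_\tau)\|^2+14\eta a^2,\tag{6}$$

$$\frac1{m+b}\sum_{t=\tau+1}^{\tau+m+b}\mathbb E\|\nabla f(w_t)\|^2\le2\|\nabla f(w_\tau)\|^2+a^2.\tag{7}$$

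Summing over phases gives the convergence rates.

**Theorem 1** (Non-convex case). *Under Assumptions 1 and 2, run Algorithm 1 with $m=\lceil t_\star(16A/\epsilon+13B+3)\rceil$ and $K=\lceil3200L\Delta/\epsilon^2\rceil$, where $\epsilon^2\le L\Delta$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\epsilon^2,\tag{8}$$

*and the number of steps is*

$$T=\mathcal O\left(\frac{t_\star AL\Delta}{\epsilon^3}+\frac{t_\star(B+1)L\Delta}{\epsilon^2}\right).$$

**Theorem 2** (PL case). *Suppose also that $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$ for all $w$, with $\kappa=L/\mu\ge1$, and let $\epsilon^2\le\Delta$. Run Algorithm 1 with $m=\lceil t_\star(8A/(\sqrt\mu\,\epsilon)+13B+3)\rceil$ and $K=\lceil400\kappa\log(2\Delta/\epsilon^2)\rceil$. Then $\mathbb Ef(w_T)-f^*\le\epsilon^2$, and*

$$T=\mathcal O\left(\kappa t_\star\Big(\frac A{\sqrt\mu\,\epsilon}+B+1\Big)\log\frac{2\Delta}{\epsilon^2}\right).$$

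The hidden constants are universal. In particular, neither rate depends on $d$.

## 4 Analysis of Common Sampling Schemes

We take $B=0$ in this section. On a general chain, (4) can produce negative step sizes. The following proposition rules this out for our first two examples.

**Proposition 1.** *If $G(x,y)\le0$ for all $x\ne y$, then all weights in (4) are nonnegative.*

**With-replacement sampling.** Under uniform independent sampling, $G(x,y)=n\mathbb 1\{x=y\}-1$ and $t_\star=\sqrt{n-1}$. Let $R_k(x)$ be the weight given to example $x$ so far in the phase, and let $R_k=\sum_xR_k(x)$. The rule becomes

$$\rho_k=1-\frac{nR_k(x_k)-R_k}{2(n-1)},$$

which takes constant time per step. Theorem 1 gives $T=\mathcal O\big(\sqrt n\,L\Delta(A\epsilon^{-3}+\epsilon^{-2})\big)$. The leading term is that of random reshuffling, with no logarithmic overhead.

**Data echoing.** Suppose each uniform sample is repeated a geometric number of times with mean $r$. Then $Z=rI$, so $t_\star=r\sqrt{n-1}$. By Theorem 3 below, this linear dependence on $r$ is necessary. For small $\epsilon$, such echoing can thus save at most a constant factor in the worst-case number of fresh samples needed for (8).

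**Random walks on graphs.** Let $t_{\rm I}$ be the expected first time $t$ at which $\{X_0,\dots,X_t\}$ meets $\{Y_0,\dots,Y_t\}$, for two independent copies of the chain with worst-case starting states. Peres et al. (2017, Theorem 1.5) prove that $t_{\rm I}\asymp(\sum_{j\ge2}(1-\lambda_j)^{-2})^{1/2}$ for lazy, transitive, reversible chains. By (3), these chains have

$$t_\star\asymp t_{\rm I}.$$

On the torus $\mathbb Z_\ell^k$ with $k$ fixed, frequency $\xi$ has $1-\lambda_\xi\asymp|\xi|^2/\ell^2$. Hence $Q\asymp\ell^4\sum_{0<|\xi|\le\ell}|\xi|^{-4}$, which gives the middle column below. The other two columns are standard.

| Lazy walk on $n$ states | $t_{\rm mix}$ | $t_\star$ | $t_{\rm hit}$ |
|---|---|---|---|
| Complete graph | $1$ | $\sqrt n$ | $n$ |
| Torus, $k\ge5$ | $n^{2/k}$ | $\sqrt n$ | $n$ |
| Torus, $k=4$ | $\sqrt n$ | $\sqrt{n\log n}$ | $n$ |
| Torus, $k=3$ | $n^{2/3}$ | $n^{2/3}$ | $n$ |
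| Torus, $k=2$ | $n$ | $n$ | $n\log n$ |
| Cycle | $n^2$ | $n^2$ | $n^2$ |

Theorem 1 improves on the MCGD bound $\tilde{\mathcal O}(t_{\rm mix}A^2L\Delta\epsilon^{-4})$ once $A/\epsilon\gg t_\star/t_{\rm mix}$. On tori of dimension at most three, this only requires $\epsilon\ll A$. For any chain with uniform $\pi$, we have $t_\star\le\|Z\|\sqrt{n-1}$, so all regular expanders attain the random reshuffling rate.

## 5 Limits of Step-Size Selection

Call $P$ *swap-symmetric* if, for all $x,y$, some permutation of $\mathcal X$ preserves $P$ and exchanges $x$ with $y$. A symmetric walk on an abelian group has this property through the map $v\mapsto x+y-v$. This covers with-replacement sampling, echoing and every row of the table.

Let $(\mathcal F_t)$ be a filtration such that $x_t$ is $\mathcal F_t$-measurable and $x_{t+1}$ has law $P(x_t,\cdot)$ given $\mathcal F_t$. A rule is *non-anticipating* if its choice at time $t$ is $\mathcal F_t$-measurable. Such a rule may be randomized, may use either sign, and may know all the losses.

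We first show that the threshold $V=Q$ in Lemma 1 is exact.

**Proposition 2.** *Let $P$ be swap-symmetric, and let $\rho_t$ be non-anticipating weights with $\frac1T\sum_{t<T}\mathbb E\rho_t\to1$. Let $S_{t+1}=S_t+\rho_t\varphi_{x_t}$, with any $\mathcal F_0$-measurable $S_0\in H$. If $\mathbb E\langle S_t,g\rangle^2\le V\|g\|^2$ for all $t$ and all $g\in H$, then $V\ge Q$.*

The same obstruction applies to SGD itself.

**Theorem 3** (Lower bound). *Let $P$ be swap-symmetric, let $L,\Delta,A>0$, and suppose*

$$0<\epsilon\le\min\left\{\frac A{252\,t_\star^3},\ \frac{\sqrt{L\Delta}}{10\,t_\star}\right\}.$$

*There are convex losses on $\mathbb R^n$, satisfying Assumptions 1 and 2 with $B=0$, on which every non-anticipating rule with $|\alpha_t|\le1/L$ that achieves (8) has*

$$T\ge\frac{t_\star AL\Delta}{64\,\epsilon^3}.$$

Algorithm 1 is non-anticipating, and Lemma 2 implies that its step sizes satisfy $|\alpha_t|\le1/L$. In this range of $\epsilon$, the optimal worst-case complexity of (8) among these rules is therefore

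$$\Theta\big(t_\star AL\Delta\,\epsilon^{-3}\big)$$

on every swap-symmetric chain, with universal constants. Even the factor $\sqrt{\log n}$ on the four-dimensional torus is necessary. The lower bound concerns the time average (8); we make no such claim for the best single iterate.

## 6 Conclusion

On a known reversible chain, step sizes alone give SGD the accelerated exponents associated with good example orders. On swap-symmetric chains, the optimal coefficient is $t_\star$, which for lazy chains is the intersection time up to constants. We do not know whether nonnegative step sizes attain this rate on every reversible chain. We also leave open the optimal coefficient without symmetry.

## References

Alweiss, Liu & Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

Azaïs, Delyon & Portier. Integral estimation based on Markovian design. *Advances in Applied Probability*, 2018.

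Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

Benveniste, Métivier & Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Cha, Lee & Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.

Dorfman & Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

Dwivedi, Feldheim, Gurel-Gurevich & Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 2019.

Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

Hu, Doshi & Eun. Accelerating distributed stochastic optimization via self-repellent random walks. *ICLR*, 2024.

Liu, Sah & Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

Lu, Guo & De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

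Lu, Meng & De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

Mishchenko, Khaled & Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.

Peres, Sauerwald, Sousi & Stauffer. Intersection and mixing times for reversible chains. *Electronic Journal of Probability*, 2017. Numbering follows arXiv:1412.8458.

Sun, Sun & Yin. On Markov chain gradient descent. *NeurIPS*, 2018.

Wang & Ji. A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*, 2024.

## A Appendix

### A.1 Properties of the weights

#### A.1.1 Proof for Lemma 1

We show by induction that, for all $x$,

$$\mathbb E[S_k\mid x_k=x]=Pz_x,\qquad\mathbb E[S_kS_k^\top\mid x_k=x]\preceq VI.\tag{9}$$

This holds for $k=0$ because $\|Pz_x\|^2\le Q\le V$.

Assume (9) and condition on $x_k=x$. Abbreviate $z=z_x$, $\varphi=\varphi_x$, $c=c_x$ and $p=Pz=z-\varphi$. Then $c=V-\langle z,p\rangle$, so

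$$\rho_k=1-\langle z,S_k-p\rangle/c,\qquad S_{k+1}-z=M(S_k-p),\qquad M=I-\varphi z^\top/c.$$

Thus $\rho_k$ has conditional mean $1$, and $S_{k+1}$ has conditional mean $z$.

The conditional covariance of $S_k$ is at most $\Sigma=VI-pp^\top$. We have

$$\Sigma z=V\varphi+cp,\qquad\langle z,\Sigma z\rangle=VG(x,x)+c(V-c).$$

The conditional covariance of $S_{k+1}$ is therefore at most

$$\begin{aligned}M\Sigma M^\top&=VI-pp^\top-\varphi p^\top-p\varphi^\top+\Big(-\frac{2V}c+\frac{VG(x,x)+c(V-c)}{c^2}\Big)\varphi\varphi^\top\\&=VI-zz^\top-\frac{V(c-G(x,x))}{c^2}\varphi\varphi^\top.\end{aligned}$$

Since $c-G(x,x)=V-\|z\|^2\ge0$, it follows that $\mathbb E[S_{k+1}S_{k+1}^\top\mid x_k=x]\preceq VI$.

Given $x_k$, the variables $S_{k+1}$ and $x_{k+1}$ are independent. Stationarity and reversibility give $\Pr(x_k=x\mid x_{k+1}=y)=P(y,x)$. Averaging the two conditional moments over $x$ with these probabilities, and using (2), proves (9) for $k+1$. $\square$

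#### A.1.2 Proof for Lemma 2

Let $\mathcal E_k=\langle S_k,ZS_k\rangle\ge0$ and $x=x_k$. By (4), $\langle z_x,S_k\rangle=V-c_x\rho_k$, so

$$\mathcal E_{k+1}-\mathcal E_k=2\rho_k\langle z_x,S_k\rangle+\rho_k^2G(x,x)=2V\rho_k-\big(2c_x-G(x,x)\big)\rho_k^2.$$

When $V=2Q$, we have $2c_x-G(x,x)\ge2(V-Q)=V$. The increment is then at most $V(1-(\rho_k-1)^2)$. Summing gives $\sum_{k<m}(\rho_k-1)^2\le m+\mathcal E_0/V$. Finally, $\mathcal E_0\le\|Z\|Q\le t_\star V/2$. $\square$

#### A.1.3 Proof for Proposition 1

Initially, $F_0(y)=\langle z_y,Pz_{x_0}\rangle\le Q\le V$ for every $y$. Suppose $F_k\le V$ everywhere. Then $\rho_k\ge0$, and the update $F_{k+1}=F_k+\rho_kG(x_k,\cdot)$ does not increase $F$ away from $x_k$. At $x_k$, it adds

$$(V-F_k(x_k))\,G(x_k,x_k)/c_{x_k}\le V-F_k(x_k).$$

Hence $F_{k+1}\le V$ everywhere, and the claim follows by induction. $\square$

### A.2 Convergence analysis

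#### A.2.1 Proof for Lemma 3

Condition on the history up to and including $x_\tau=x$, before $N$ is drawn.

*The pause.* The following estimate is a variant of Peres et al. (2017, Lemma 3.5). The first example used in step 2 has law $\nu=\bar P^b(x,\cdot)$, where $\bar P=(I+P)/2$. For every $y$,

$$\Big|\frac{\nu(y)}{\pi(y)}-1\Big|=\big|\langle z_x,(I-P)^2\bar P^bz_y\rangle\big|\le Q\max_{0\le u\le1}4u^2(1-u)^b\le\frac{16Q}{e^2b^2}\le\frac14.$$

Relabel the examples used in step 2 as $x_0,\dots,x_{m-1}$. Their joint law has density in $[3/4,5/4]$ with respect to that of the stationary chain.

*The weights.* Write $w=w_\tau$, $v=\nabla f(w)$ and $s=t_\star(A^2+B^2\|v\|^2)^{1/2}/m$. The condition on $m$ gives $s^2\le a^2+\|v\|^2/169$. For $0\le k\le m$, let

$$R_k=\sum_{j<k}\rho_j,\qquad e_k=\sum_{j<k}\rho_j\big(\nabla f(w;x_j)-v\big).$$

Lemma 2 gives $\sum_{j<m}(\rho_j-1)^2\le7m/6$. Hence, on every path,

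$$\sum_{j<m}\rho_j^2\le9m,\qquad|R_k|\le3m,\qquad|R_m-m|\le1.1m.$$

Under stationarity, $\mathbb ER_m=m$ and (5) holds. The density bound therefore yields

$$\mathbb ER_m\ge m-\tfrac14(1.1m)\ge0.7m,\qquad\mathbb E\|e_k\|^2\le\tfrac54\cdot6m^2s^2\le(3ms)^2.$$

*The displacement.* After $k$ updates, the iterate is $w+\delta_k$, where

$$\delta_k=-\alpha(R_kv+e_k+\zeta_k),\qquad\zeta_k=\sum_{j<k}\rho_j\big(\nabla f(w+\delta_j;x_j)-\nabla f(w;x_j)\big).$$

Let $\bar\delta=\max_{k\le m}(\mathbb E\|\delta_k\|^2)^{1/2}$, which is finite because there are finitely many paths. Cauchy–Schwarz gives $\|\zeta_k\|^2\le9mL^2\sum_{j<m}\|\delta_j\|^2$, so $\mathbb E\|\zeta_k\|^2\le(3mL\bar\delta)^2$. Since $\alpha m=\eta$, we obtain $\bar\delta\le3\eta(\|v\|+s+L\bar\delta)$, and so

$$\bar\delta\le4\eta(\|v\|+s).$$

*Descent.* By smoothness,

$$\mathbb Ef(w+\delta_m)-f(w)\le-0.7\eta\|v\|^2+3\eta s\|v\|+3\eta L\bar\delta\|v\|+\tfrac L2\bar\delta^2.$$

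The last two terms total at most $20\eta^2L(\|v\|+s)^2\le0.2\eta(\|v\|^2+s^2)$. Also, $3s\|v\|\le\|v\|^2/6+13.5s^2$. The right side is thus at most $-\eta\|v\|^2/3+14\eta s^2$. Since $14/169\le1/12$, this proves (6).

*Gradients within the phase.* For every $0\le k\le m$,

$$\mathbb E\|\nabla f(w+\delta_k)\|^2\le(\|v\|+L\bar\delta)^2\le(1.03\|v\|+0.02a)^2\le1.1\|v\|^2+0.03a^2.$$

The iterates in (7) consist of $w+\delta_1,\dots,w+\delta_m$, at most $b$ copies of $w$, and at most $b$ further copies of $w+\delta_m$. As $b\le m$, we have $(m+2b)/(m+b)\le3/2$, and (7) follows. $\square$

#### A.2.2 Proofs for Theorems 1 and 2

In both theorems, $T\le2Km$.

For Theorem 1, telescope (6). The average of $\mathbb E\|\nabla f(w_\tau)\|^2$ over the $K$ phase starts is at most $800L\Delta/K+56a^2$. By (7), the left side of (8) is at most $1600L\Delta/K+113a^2$. This is at most $\epsilon^2$, by the choice of $K$ and because $a\le\epsilon/16$.

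For Theorem 2, insert the PL inequality into (6) and iterate:

$$\mathbb Ef(w_T)-f^*\le\Big(1-\frac1{400\kappa}\Big)^K\Delta+\frac{28a^2}\mu.$$

Each term is at most $\epsilon^2/2$, by the choice of $K$ and because $a\le\sqrt\mu\,\epsilon/8$. $\square$

### A.3 Lower bounds

Throughout this section, $P$ is swap-symmetric and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Any matrix that is invariant under all symmetries of $P$ is symmetric and has constant diagonal. In particular, $\pi$ is uniform, and for every $x$,

$$\|z_x\|^2=Q=\operatorname{tr}Z^2,\qquad G(x,x)=G_0:=\operatorname{tr}Z.$$

The eigenvalues of $Z$ are at least $1/2$, so $\|Z\|\le G_0\le2Q$. Positive semidefiniteness gives $|G(x,y)|\le G_0$.

The main tool is a family of quadratic forms, one per state, such that the form at $x$ is unaffected by any step along $z_x$.

**Lemma 4.** *There are self-adjoint operators $W_x$ on $H$ such that*

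$$W_xz_x=0,\qquad\sum_yP(x,y)W_y=W_x+\varphi_x\varphi_x^\top-I,\qquad\|W_x\|\le4Q.$$

*Proof.* Define $D_x$ on $H$ by $\langle g,D_xh\rangle=\sum_y\pi(y)G(x,y)g(y)h(y)$. Then $\|D_x\|\le G_0\le2Q$. Since $\sum_y\pi(y)\varphi_x(y)g(y)h(y)=g(x)h(x)-\langle g,h\rangle$, identity (2) gives

$$\sum_yP(x,y)D_y=D_x-\varphi_x\varphi_x^\top+I.$$

Next, let $(\Gamma g)(x)=\sum_y\pi(y)G(x,y)^2g(y)$. The matrix $\Gamma/Q$ is symmetric and stochastic, so $\Gamma$ preserves $H$ and $\|\Gamma\|\le Q$. The matrix $J=\Gamma(I-P)$ is invariant under the symmetries of $P$, and is therefore symmetric. It also satisfies $\|J\|\le2Q$. For $g\in H$,

$$\langle g,D_xz_x\rangle=(\Gamma g)(x)=\langle g,\Gamma\varphi_x\rangle=\langle g,Jz_x\rangle.$$

Thus $W_x=J-D_x$ has all three properties. $\square$

#### A.3.1 Proof for Proposition 2

Let $F_t=ZS_t$, so that $F_{t+1}=F_t+\rho_tz_{x_t}$. Expanding in an eigenbasis of $Z$ gives $\mathbb E\|F_t\|^2\le V\operatorname{tr}Z^2=VQ$. By (2) and Lemma 4,

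$$\begin{aligned}\mathbb E_t\langle z_{x_{t+1}},F_{t+1}\rangle-\langle z_{x_t},F_t\rangle&=Q\rho_t-F_{t+1}(x_t),\\\mathbb E_t\langle F_{t+1},W_{x_{t+1}}F_{t+1}\rangle-\langle F_t,W_{x_t}F_t\rangle&=F_{t+1}(x_t)^2-\|F_{t+1}\|^2.\end{aligned}$$

Take expectations and sum over $t<T$. Both left sides telescope to quantities bounded independently of $T$. Hence

$$\frac1T\sum_{t<T}\mathbb EF_{t+1}(x_t)\to Q,\qquad\frac1T\sum_{t<T}\mathbb EF_{t+1}(x_t)^2\le VQ+o(1).$$

Jensen's inequality gives $Q^2\le VQ$. $\square$

#### A.3.2 A test process with small drift

To bound the progress of SGD, we pair its updates with a process that has a large inner product with the current gradient error but changes little in conditional mean.

**Lemma 5.** *There is an adapted process $h_t\in H$ whose drift $d_t=\mathbb E_th_{t+1}-h_t$ satisfies, for all $t$ and $T$,*

$$\langle h_t,z_{x_t}\rangle=Q,\qquad\|h_t\|\le21Q^{3/2},\qquad\sum_{t<T}\mathbb E\|d_t\|^2\le3T+625Q^2.$$

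*Proof.* Let $\theta=1/(24Q)$ and $u_{-1}=0$. Obtain $u_t$ from $u_{t-1}/(1+\theta)$ by adding the multiple of $z_{x_t}$ that makes $u_t(x_t)=1$. Define

$$h_t=z_{x_t}+W_{x_t}u_{t-1}=z_{x_t}+(1+\theta)W_{x_t}u_t.$$

The first claim follows from $W_xz_x=0$. By (2), Lemma 4 and $u_t(x_t)=1$,

$$\mathbb E_th_{t+1}=(z_{x_t}-\varphi_{x_t})+(W_{x_t}u_t+\varphi_{x_t}-u_t).$$

Thus $d_t=-u_t-\theta W_{x_t}u_t$, and $\|d_t\|\le\frac76\|u_t\|$.

*Pathwise bound.* Use the inner product $[g,h]=\langle g,(I-P)h\rangle$ on $H$. It satisfies $[g,z_x]=g(x)$ and $[z_x,z_x]=G_0$. In this inner product, $u_t$ is the sum of $z_{x_t}/G_0$ and the component of $u_{t-1}/(1+\theta)$ orthogonal to $z_{x_t}$. Therefore

$$[u_t,u_t]\le\frac{[u_{t-1},u_{t-1}]}{1+\theta}+\frac1{G_0},\qquad\text{and by induction}\qquad[u_t,u_t]\le\frac{1+\theta}{\theta G_0}.$$

It follows that $\|u_t\|^2\le\|Z\|[u_t,u_t]\le1+1/\theta\le25Q$. Consequently, $\|h_t\|\le\sqrt Q+20Q^{3/2}\le21Q^{3/2}$.

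*Mean-square bound.* Let $\omega_t=\langle u_t,W_{x_t}u_t\rangle$, so that $|\omega_t|\le4Q\|u_t\|^2\le100Q^2$. Since $(1+\theta)^2\omega_{t+1}=\langle u_t,W_{x_{t+1}}u_t\rangle$, Lemma 4 gives

$$(1+\theta)^2\,\mathbb E_t\omega_{t+1}=\omega_t+1-\|u_t\|^2.$$

Put $U=\sum_{t<T}\mathbb E\|u_t\|^2$. Summing, and using $(1+\theta)^2-1\le3\theta$, we get

$$U\le T+200Q^2+3\theta\cdot4Q\,(U+25Q).$$

As $12\theta Q=1/2$, this gives $U\le2T+425Q^2$. Multiplying by $(7/6)^2$ proves the last claim. $\square$

#### A.3.3 Proof for Theorem 3

*The instance.* Identify $H\times\mathbb R$ isometrically with $\mathbb R^n$. Write $w=(y,\xi)$, start at $w_0=0$, and set

$$f(w;x)=\frac L2\|y\|^2+\frac A{t_\star}\langle z_x,y\rangle+\psi(\xi).$$

With $\bar\xi=\Delta/(4\epsilon)$, the function $\psi$ is defined by $\psi(0)=0$ and

$$\psi'(\xi)=\min\big\{0,\,-2\epsilon+L\max\{0,\xi-\bar\xi\}\big\}.$$

Each loss is convex and $L$-smooth. Since $\sum_x\pi(x)z_x=0$, we have $f(w)=\frac L2\|y\|^2+\psi(\xi)$, and every gradient error has norm exactly $A$. Finally, $f(w_0)-f^*=\Delta/2+2\epsilon^2/L\le\Delta$.

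Suppose (8) holds. Write $Y_t=Ly_t$ and $\beta_t=L\alpha_t\in[-1,1]$. Then $Y_0=0$ and

$$\sum_{t=0}^T\mathbb E\|Y_t\|^2\le T\epsilon^2.\tag{10}$$

*Required progress.* Let $T'$ be the first $t\le T$ with $\xi_t>\bar\xi$, or $T$ if there is none. If there is none, every gradient has norm at least $2\epsilon$. By (8), this event has probability at most $1/4$. Since $\xi_{T'}=2\epsilon\sum_{t<T'}\alpha_t$,

$$\mathbb E\Big|\sum_{t<T'}\beta_t\Big|\ge\frac34\cdot\frac{L\bar\xi}{2\epsilon}=\frac{3L\Delta}{32\epsilon^2}.\tag{11}$$

*Possible progress.* The update of $y$ reads

$$\beta_t\frac A{t_\star}z_{x_t}=Y_t-Y_{t+1}-\beta_tY_t.$$

Taking norms gives $A|\beta_t|\le2\|Y_t\|+\|Y_{t+1}\|$. Taking the inner product with $h_t$ from Lemma 5, and summing by parts, gives

$$\begin{aligned}At_\star\sum_{t<T'}\beta_t={}&\sum_{t<T'}\langle d_t,Y_{t+1}\rangle+\sum_{t<T'}\langle h_{t+1}-\mathbb E_th_{t+1},Y_{t+1}\rangle\\&-\langle h_{T'},Y_{T'}\rangle-\sum_{t<T'}\beta_t\langle h_t,Y_t\rangle.\end{aligned}$$

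We bound the expected absolute value of each of the four terms, using (10) and Lemma 5.

1. By Cauchy–Schwarz, the first is at most $\sqrt{3T+625Q^2}\,\sqrt T\epsilon\le(\sqrt3\,T+25Q\sqrt T)\epsilon$.
2. Both $Y_{t+1}$ and $\{t<T'\}$ are $\mathcal F_t$-measurable, so the second is a sum of martingale differences. By orthogonality, it contributes at most $21Q^{3/2}\sqrt T\epsilon$.
3. Since $\|Y_{T'}\|^2\le\sum_{t\le T}\|Y_t\|^2$, the third is also at most $21Q^{3/2}\sqrt T\epsilon$.
4. By the bound on $|\beta_t|$, the fourth is at most $63Q^{3/2}T\epsilon^2/A$. The hypothesis on $\epsilon$ makes this at most $T\epsilon/4$.

Let $\Lambda=t_\star AL\Delta/\epsilon^3$. Combining these bounds with (11) and dividing by $\epsilon$,

$$\frac3{32}\Lambda\le2T+67Q^{3/2}\sqrt T\le3T+1125Q^3.$$

The hypotheses on $\epsilon$ give $\Lambda\ge25200\,Q^3$. Therefore $T\ge\Lambda/32-375Q^3\ge\Lambda/64$. $\square$
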